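# Stochastic treatment choice when more data must never lower expected welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether an individualised assignment rule can be learned *monotonically*, so that in every population one more observation never lowers expected utilitarian welfare. The data are independent draws from a randomised trial with bounded outcomes, a known propensity score and strict overlap. When the population is unrestricted, so that outcomes may be continuous, no consistent procedure that selects a single policy is monotone. Stochastic procedures can be. Every prior over policies has a monotone update whose regret against any distribution over policies is $O(\sqrt{(1+\mathrm{KL})/n})$. For classes closed under complements, any estimator can be made monotone at the cost of an arbitrarily small fraction of the sample and an additive $O(1/\sqrt n)$. This gives the minimax rate for linear rules, and a version tuned to a margin exponent preserves faster rates. For finite covariate spaces and fixed overlap, we determine the minimax regret of monotone procedures, for every class and prior, within a factor of order $\ln^{3/2}n$.

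## 1 Introduction

A planner who pays for a larger trial expects a better policy in return. The theory of statistical treatment choice that begins with Manski (2004) supports this expectation through bounds on worst-case regret. Such bounds do not say whether, in the population that the planner faces, 2,000 observations give higher expected welfare than 1,000, or than none. This paper asks *can treatment be assigned so that more data never lowers expected welfare, whatever the population?* We call a procedure with this property monotone.

The answer bears on an issue raised by Kitagawa, Lopez and Rowley (2022). They place a prior over policies, update it with empirical welfare, and assign treatment by drawing from the posterior. They point out that the classical case for deterministic rules rests on a monotone likelihood ratio, which is unavailable when outcome distributions are unrestricted. Their reasons for randomising are to express uncertainty, to permit later evaluation and to treat similar people similarly. These reasons lie outside the welfare criterion, and their regret bound does not improve on that of a deterministic rule. What a utilitarian planner gains from randomisation is left open. We show that she gains monotonicity.

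Our first result is that randomisation is necessary. Take an arbitrarily small nonparametric neighbourhood of a population in which outcomes are continuous noise. If one deterministic rule is at least as good as another throughout this neighbourhood, then the two have identical expected welfare there, however different their sample sizes (Theorem 1). A deterministic procedure therefore cannot both learn and be monotone, even after an initial period. Deterministic rules also fail to form an essentially complete class.

Our second result is that randomisation is sufficient. We construct a monotone update of any prior over any policy class (Theorem 2). It satisfies a PAC-Bayes regret bound at all sample sizes, with no logarithm of $n$. For linear rules with $m$ coefficients, the construction attains the minimax rate $\sqrt{m/n}$ without restricting the covariate distribution. For classes closed under complements, a version tuned to a margin exponent preserves rates as fast as $1/n$, and it stays monotone when the margin condition fails (Theorem 3).

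Our third result identifies when monotonicity is costly. Every monotone procedure has a prior, namely the lottery that it uses with no data, and this prior limits how fast it can learn. For finite covariate spaces we give upper and lower bounds on this limit that agree up to a logarithmic factor (Theorem 4). In particular, the Kullback–Leibler penalty can be unavoidable for a monotone procedure even when an unconstrained procedure does not pay it.

### 1.1 Literature review

Karlin and Rubin (1956) establish the completeness of threshold rules under a monotone likelihood ratio, and Hirano and Porter (2009) give an asymptotic counterpart. Kitagawa and Tetenov (2018) prove that Empirical Welfare Maximisation (EWM) has the minimax regret rate. Fractional rules have been justified by partial identification (Manski, 2007; Montiel Olea, Qiu and Stoye, 2023) and by nonlinear criteria (Manski and Tetenov, 2007; Kitagawa, Lee and Qiu, 2022). Here welfare is linear and point-identified. Schlag (2006) and Stoye (2009) obtain exact minimax regret rules by randomly converting bounded outcomes into binary ones, and we use their device.

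Börgers, Morales and Sarin (2004) characterise one-observation learning rules that raise expected payoff in every environment, and find that these are affine in the payoff. Our proof of Theorem 1 passes through a many-observation representation of the same kind, which is essentially due to Hoeffding (1977). The new step shows that no nonzero function with countably many values has this representation.

In machine learning, Devroye, Györfi and Lugosi (1996) ask whether monotone and universally consistent classifiers exist. Viering, Mey and Loog (2019) pose the problem of monotonicity for general losses. Pestov (2022) constructs a deterministic monotone classifier; Theorem 1 shows that this has no analogue for continuous outcomes. Mhammedi (2021) obtains monotonicity with high probability for bounded losses, and leaves exact monotonicity in expectation open.

The closest work is Bousquet et al. (2022). They make any classification algorithm monotone, at the cost of a constant factor in sample size and an additive term of order $\sqrt{\ln(n)/n}$. Their classifier relabels predictions and adds noise, so it may leave the original class. We borrow their architecture: stages of geometric length, a validation test before each change of policy, and a reserve that pays for mistaken changes. Our update is different. It stays within an arbitrary class, starts from an arbitrary prior, applies to any bounded loss, and removes the logarithm. To our knowledge, these features and the lower bounds for monotone procedures are new.

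## 2 Model and Setup

### 2.1 Notation and setting

A *population* is a distribution $P$ of potential outcomes $(Y_1,Y_0)$ and covariates $X\in\mathscr X$. The planner observes $(Y_i,D_i,X_i)$, where $D_i\in\{0,1\}$ is the treatment and $Y_i$ is the corresponding potential outcome. We maintain three assumptions and place no other restriction on $P$.

**Assumption 1** (Sampling). The participants are independent draws from the population to which the policy is applied.

**Assumption 2** (Randomisation and overlap). Given covariates and potential outcomes, treatments are independent across participants. The treatment probability is a known function $e(X_i)\in[\psi,1-\psi]$, where $\psi>0$.

**Assumption 3** (Bounded outcomes). $Y_1,Y_0\in[0,1]$.

A policy is a map $g:\mathscr X\to\{0,1\}$ in a given class $\mathscr G$. Define
$$\xi=\psi\left(\frac{DY}{e(X)}-\frac{(1-D)Y}{1-e(X)}\right)\in[-1,1],\qquad W(g)=\mathrm E_P[\xi g(X)]=\psi\,\mathrm E_P[(Y_1-Y_0)g(X)].$$
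Thus $W$ is the welfare gain over treating nobody, multiplied by $\psi$. The regret of $g$ is $R(g)=\sup_{\mathscr G}W-W(g)$. We take $(g,x)\mapsto g(x)$ and all estimators to be measurable. The letter $C$ denotes a constant that is universal unless stated otherwise.

### 2.2 Lotteries over policies and monotone procedures

A *lottery* $\Pi$ is a distribution over $\mathscr G$. It treats an individual with probability $Q^\Pi(x)=\int g(x)\,\mathrm d\Pi(g)$, and its welfare is $W(\Pi)=\mathrm E_P[\xi Q^\Pi(X)]$.

**Definition 1** (Rules and procedures). A *rule* maps samples of a given size to lotteries. It is *deterministic* if it always returns a single policy. A *procedure* is a sequence of rules $(\Pi_n)_{n\ge0}$, one for each sample size. Its *prior* is $\pi_0=\Pi_0$.

We describe some stochastic rules using auxiliary random numbers. Averaging over these gives a rule in the sense of Definition 1 with the same expected welfare. Write $\bar W_n(P)=\mathrm E_PW(\Pi_n)$ and $\bar R_n(P)=\sup_{\mathscr G}W-\bar W_n(P)$.

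**Definition 2** (Monotonicity). A procedure is *monotone* if $\bar W_{n+1}(P)\ge\bar W_n(P)$ for every $n\ge0$ and every population $P$.

If the prior represents the status quo, a monotone procedure is never worse than the status quo in expectation.

## 3 Monotone assignment and convergence of welfare

### 3.1 Randomisation is necessary

Fix a covariate distribution $\mu$ and a non-atomic distribution $\nu$ on $[0,1]$. Let $P_0$ be the population in which $Y_1\sim\nu$, $Y_0\sim\nu$ and $X\sim\mu$ are independent. For $\kappa\in(0,1)$, let $\mathscr P_\kappa$ contain the populations whose density with respect to $P_0$ lies between $1-\kappa$ and $1+\kappa$.

**Theorem 1.** *Let $\Pi$ and $\Pi'$ be rules, with any sample sizes, whose assignment probabilities lie in a fixed countable set. If $\mathrm E_PW(\Pi')\ge\mathrm E_PW(\Pi)$ for every $P\in\mathscr P_\kappa$, then equality holds for every $P$ that has a density with respect to $P_0$.*

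All proofs are in Appendix A. Deterministic rules are the case in which the countable set is $\{0,1\}$. They may use the order of the sample and the realised treatments in any way.

**Corollary 1.** *Suppose that two policies in $\mathscr G$ differ with positive $\mu$-probability.*

*(i) Let a deterministic procedure satisfy $\bar R_n(P)\to0$ for each $P\in\mathscr P_\kappa$. For every $n$ and every sufficiently large $n'$, some $P\in\mathscr P_\kappa$ has $\bar W_{n'}(P)<\bar W_n(P)$.*

*(ii) There is a stochastic rule, using one observation, that no deterministic rule of any sample size weakly dominates on $\mathscr P_\kappa$.*

These statements concern exact dominance. They do not say that the loss in part (i) is large, and it cannot exceed $\bar R_{n'}(P)$.

The form of the randomisation also matters. Exponential tilting of the prior with a preset temperature fails in the simplest problem.

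**Proposition 1.** *Suppose that there are no covariates and that $\pi_0$ gives positive mass to both treatments. Let $\mathrm d\Pi_n(g)\propto\exp(\eta_n\sum_{i\le n}\xi_ig)\,\mathrm d\pi_0(g)$ with non-random $\eta_n>0$. For every $n\ge0$, some population has $\bar W_{n+1}(P)<\bar W_n(P)$.*

### 3.2 A monotone updating rule

The update works with any estimator, provided that the estimate can be written as one component of the prior.

**Definition 3** (Split). A *split* of $\pi_0$ is a triple $(A,B,\epsilon)$, where $A$ and $B$ are lotteries, $\epsilon\in(0,1/2]$, and $\epsilon Q^A+(1-\epsilon)Q^B=Q^{\pi_0}$.

Only the assignment probabilities have to agree. For example, suppose that $Q^{\pi_0}\equiv1/2$ and that $\mathscr G$ is closed under complements. Then $(g,1-g,1/2)$ is a split for every $g$, even if $\pi_0$ has no atoms.

**Theorem 2.** *Fix a prior $\pi_0$ and $\gamma\in(0,1)$. For each $n\ge1$, let $(\hat A_n,\hat B_n,\hat\epsilon_n)$ be a split computed from $n$ observations. There is a monotone procedure with prior $\pi_0$ such that, for every $P$ and every $n\ge1$,*
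$$\bar W_n(P)\ \ge\ \mathrm E_P\left[W(\hat A_{n'})-C_\gamma\sqrt{\frac{\ln(1/\hat\epsilon_{n'})}{n}}\right].$$
*Here $n'\in[(1-\gamma)n,n]$ depends only on $n$ and $\gamma$, and $C_\gamma$ depends only on $\gamma$.*

Section 4 describes the procedure. Two choices of split give our main regret bounds.

**Corollary 2.** *For every class $\mathscr G$ and prior $\pi_0$, there is a monotone procedure with prior $\pi_0$ such that, for every $P$, every $n\ge1$ and every lottery $\Pi$,*
$$\bar W_n(P)\ \ge\ W(\Pi)-C\sqrt{\frac{1+\mathrm{KL}(\Pi\|\pi_0)}{n}}.$$

This bound has the PAC-Bayes form of McAllester (2003). The proofs of Theorem 2 and Corollary 2 are unchanged if $\xi g(X)$ is replaced by any payoff in $[0,1]$ and splits satisfy $\epsilon A+(1-\epsilon)B=\pi_0$. They therefore give exact risk monotonicity in expectation for every bounded loss.

**Corollary 3.** *Fix $J\ge2$. Suppose that each $g\in\mathscr G$ can be completed, measurably, by $g_2,\dots,g_J\in\mathscr G$ with $g+g_2+\dots+g_J\equiv1$. Let $Q^{\pi_0}\equiv1/J$. For any estimators $\hat g_n\in\mathscr G$, there is a monotone procedure with prior $\pi_0$ such that*
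$$\bar R_n(P)\le\mathrm E_PR(\hat g_{n'})+C_\gamma\sqrt{\ln(J)/n}$$
*for every $P$ and $n\ge1$, with $\gamma$ and $n'$ as in Theorem 2. If $\mathscr G$ has VC dimension $v$, a monotone procedure attains $\sup_P\bar R_n(P)\le C\sqrt{(v+\ln J)/n}$.*

### 3.3 Faster rates under a margin condition

An additive $1/\sqrt n$ is too large when the estimator converges faster. For $\alpha\in(0,1]$, consider populations with an optimal policy $g^*\in\mathscr G$ such that
$$P\big(g(X)\ne g^*(X)\big)\le c_0R(g)^\alpha\quad\text{for all }g\in\mathscr G.\tag{3.1}$$
This is the margin condition of Tsybakov (2004). The associated rate is $n^{-1/(2-\alpha)}$, which is $n^{-2/3}$ when $\alpha=1/2$.

**Theorem 3.** *Let $\mathscr G$ be closed under complements and let $Q^{\pi_0}\equiv1/2$. Fix $\alpha\in(0,1]$, $\gamma\in(0,1)$ and estimators $\hat g_n\in\mathscr G$. There is a monotone procedure with prior $\pi_0$ that satisfies the following for all $n\ge1$, with $n'$ as in Theorem 2.*

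*(i) For every $P$, $\ \bar R_n(P)\le\mathrm E_PR(\hat g_{n'})+C_\gamma\sqrt{(1+\ln n)/n}$.*

*(ii) For every $P$ that satisfies (3.1), $\ \bar R_n(P)\le(1+\gamma)^2\,\mathrm E_PR(\hat g_{n'})+C_{\gamma,\alpha,c_0}\,n^{-1/(2-\alpha)}$.*

The procedure uses $\alpha$ but not $c_0$. The proof uses only $|\xi|\le1$, so it also covers classification, with $\xi$ the label coded as $\pm1$. In the realisable case, (3.1) holds with $\alpha=c_0=1$ for every classifier. Applied to the learner of Hanneke (2016), with $\mathscr G$ enlarged to contain its outputs and all complements, the theorem gives a monotone classifier with the optimal expected error $O(v/n)$.

### 3.4 The price of monotonicity

Let $\mathscr X$ be finite, of any size. Let $\mathscr C$ be the convex hull of $\mathscr G$, and write $Q_0=Q^{\pi_0}$. Define
$$\mathscr C_K=\{Q\in\mathscr C:\ Q_0=e^{-K}Q+(1-e^{-K})Q'\text{ for some }Q'\in\mathscr C\}.$$
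These are the lotteries that can receive weight $e^{-K}$ in a decomposition of the prior. The sets are compact, convex and increasing in $K$. Put
$$\omega(K)=\max_{g\in\mathscr G}\min_{Q\in\mathscr C_K}\|g-Q\|_\infty,\qquad\Lambda_n=\sup_{2\le K\le n}\omega(K)\sqrt{K/n}.$$

**Theorem 4.** *Let $\mathscr X$ be finite, let $\mathscr G$ have VC dimension $v\ge1$, and let $\pi_0$ be any prior.*

*(i) Every monotone procedure with prior $\pi_0$ satisfies, for all $n\ge2$,*
$$\sup_P\bar R_n(P)\ge\frac\psi8\max\left\{\Lambda_n,\ \min\big(1,\sqrt{v/n}\big)\right\}.$$

*(ii) Some monotone procedure with prior $\pi_0$ satisfies, for all $n\ge2$,*
$$\sup_P\bar R_n(P)\le C\left(\Lambda_n\ln^{3/2}n+\sqrt{(v+\ln n)/n}\right).$$

The term $\sqrt{v/n}$ is the usual cost of learning, and $\Lambda_n$ is the additional cost of monotonicity. It arises because a monotone procedure must, on average, reproduce its prior when treatment has no effect. Reaching a policy that the prior neglects then requires strong evidence.

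## 4 Implementation

We now describe the procedure of Theorem 2.

**A sign test.** Consider $N$ independent $\pm1$ signs with mean $t$, and let $a\in(0,1]$. Let $T\in[0,1]$ be the test that rejects for large values of their sum, randomised at the critical value so that its size at $t=0$ is exactly $a/(1+a)$. Define
$$G^a=(1+a)T-a\in[-a,1],\qquad u_N(t;a)=\mathrm E_tG^a,\qquad M_N(t)=u_N(t;1).$$
Then $u_N(0;a)=0$, and $G^1$ is the sign of the sum.

**Updating a split.** Take a split $(A,B,\epsilon)$ and $N$ fresh observations. The variables $V_i=\xi_i(Q^A-Q^B)(X_i)$ lie in $[-1,1]$ and have mean $\theta=W(A)-W(B)$.

1. Draw $U$ uniformly from $[0,1]$.
2. Given $U$ and the data, draw independent signs with means $\epsilon UV_i$, and compute $G^1$ from them.
3. Draw further independent signs with means $UV_i$, and compute $G^{\epsilon^6}$ from them.
4. Return $pA+(1-p)B$, where $p=\epsilon+\frac\epsilon2G^1+(1-\frac{3\epsilon}2)G^{\epsilon^6}$.

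The weight is valid because $0\le\epsilon/2-\epsilon^6\le p\le1$. Given $U$, the two sets of signs have means $\epsilon U\theta$ and $U\theta$. The expected welfare gain over the prior, $\theta\,\mathrm E(p-\epsilon)$, is therefore
$$\phi_N(\theta;\epsilon)=\frac12\int_0^{\epsilon\theta}M_N(t)\,\mathrm dt+\Big(1-\frac{3\epsilon}2\Big)\int_0^\theta u_N(t;\epsilon^6)\,\mathrm dt.\tag{4.1}$$

The gain depends on the population only through $\theta$. Diluting the signal by $U$ makes it Lipschitz in $\theta$, so it can be estimated accurately. Dilution also holds back a little welfare, which is released as $N$ grows and pays for mistaken changes of split. The second test lets $p$ rise quickly when $A$ is better. The first ensures that enough is held back when $A$ is worse.

**Stages.** Choose an integer $r\ge1$ such that $q=100^{1/r}$ satisfies $q^{-2}\ge1-\gamma$. Put
$$n_k=\left\lceil\frac{201\,q^k}{q-1}\right\rceil,\qquad N_k=100^{\lceil k/r\rceil},\qquad \ell_k=\frac kr-\Big\lceil\frac kr\Big\rceil+1,\qquad b=\sqrt{8\ln(208r)}.$$
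For $k\ge1$ we have $q^k\le N_k\le100q^{k-1}$, and hence $n_k-n_{k-1}\ge2N_k$. Define
$$\Phi_k=(1-\ell_k)\phi_{N_k/100}+\ell_k\phi_{N_k}.$$

Use $\pi_0$ for $n<n_1$. Stage $k\ge1$ takes two disjoint blocks of size $N_k$ from observations $n_{k-1}+1,\dots,n_k$ and proceeds as follows.

1. Compute a *challenger* split from the first $n_{k-1}$ observations.
2. If $k=1$, make it the *incumbent*. Otherwise, estimate $\Phi_k$ for the challenger and the incumbent by inserting the sample means of their $V_i$ on the first block. Replace the incumbent if the challenger's estimate is larger by at least $b/\sqrt{N_k}$.
3. Update the incumbent on the second block, using $N_k$ observations with probability $\ell_k$ and $N_k/100$ otherwise. Use the resulting lottery for $n_k\le n<n_{k+1}$.

Only the incumbent split is carried to the next stage. For fixed $\gamma$, the procedure calls the underlying estimator $O(\ln n)$ times. The constants are chosen for ease of proof and are not tuned for practical use.

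## 5 Illustrations

**Linear rules.** Let $\mathscr G$ contain the open and closed half-spaces of $\mathbb R^{m-1}$, and let $\pi_0$ draw the $m$ coefficients uniformly from the sphere, as in Kitagawa, Lopez and Rowley (2022). Then $Q^{\pi_0}\equiv1/2$, $J=2$ and $v=m$. Corollary 3 gives a monotone procedure with regret at most $C\sqrt{m/n}$ in every population. For fixed overlap this is the minimax rate among all procedures (Kitagawa and Tetenov, 2018). Corollary 3 applies in the same way to decision trees of bounded depth.

**Choosing one site.** Let $\mathscr X$ consist of $L\ge15$ sites, exactly one of which is to be treated. The VC dimension is one, so EWM has regret $O(1/\sqrt n)$ uniformly in $L$. Under any prior, some site has $Q_0(x)\le1/L$, so $\omega(K)\ge1-e^K/L$. Take $K=\ln(L/2)$ and $n\ge K$. By Theorem 4, every monotone procedure has worst-case regret at least $(\psi/16)\sqrt{\ln(L/2)/n}$. Corollary 2 with the uniform prior attains this order, so its Kullback–Leibler term cannot be improved in general.

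**A one-sided means test.** Let $\mathscr G$ consist of the rules $1(x\le c)$ with $x,c\in[0,1]$. Under any prior there are points $x<x'$ for which $\delta=Q_0(x)-Q_0(x')$ is arbitrarily small. For populations on these two points, $\omega(n)\ge(1-e^n\delta)/2$. Every monotone procedure therefore has worst-case regret at least $\psi/16$ for every $n\ge2$. If instead $X$ has a bounded density, Corollary 2 gives regret $O(\sqrt{\ln(n)/n})$: take the uniform prior and let $\Pi$ be uniform on an interval of length $1/n$.

## 6 Conclusion

With unrestricted bounded outcomes, a planner who wants to learn the best policy, and wants more data never to lower expected welfare, must randomise. She can do so from any prior with a PAC-Bayes guarantee, and for classes closed under complements she gives up nothing in the minimax rate. For other classes the prior limits how fast she can learn.

Several questions remain. *Can the logarithmic gap in Theorem 4 be closed?* *Can one monotone procedure attain the rates of Theorem 3 for all margin exponents at once?* *How large must the welfare reversals of a deterministic procedure be?*

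## A Proofs of theorems and associated lemmata

### A.1 Proof of Theorem 1

By letting the rules ignore observations, assume that both have sample size $n\ge1$. In this proof, $y$ denotes a pair of potential outcomes, $t(y)$ is the treated outcome minus the untreated one, and $\zeta=(y,x)$.

Let $\Delta(\zeta_1,\dots,\zeta_n;x)$ be $Q^{\Pi'}(x)-Q^\Pi(x)$, averaged over the trial's treatment assignments and over orderings of the sample. It is bounded and symmetric in the $\zeta_i$. For fixed $x,x_1,\dots,x_n$, it takes countably many values. Put
$$\Delta_f(x)=\int\Delta(\zeta_1,\dots,\zeta_n;x)\prod_if(\zeta_i)\,\mathrm dP_0^n.$$
Under the population with density $f$, the difference in expected welfare is $\psi\int t(y)f(y,x)\Delta_f(x)\,\mathrm dP_0$. It suffices to show that $\Delta=0$ almost everywhere.

*Step 1: the rules agree on average when treatment has no effect.* Let $\mathscr N$ be the vector space of bounded $f$ with $\int t(y)f(y,x)\,\mathrm d\nu^2(y)=0$ for every $x$. It contains the constant $1$. Take a density $f\in\mathscr N$ with $\sup|f-1|<\kappa$, and a bounded function $\varphi(x)$.

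For small $|s|$, the density $f_s=f+st\varphi$ defines a population in $\mathscr P_\kappa$. The welfare difference there is
$$\psi s\int t^2\,\mathrm d\nu^2\int\varphi\Delta_{f_s}\,\mathrm d\mu.$$
It is non-negative for both signs of $s$, so $\int\varphi\Delta_f\,\mathrm d\mu=0$.

*Step 2: a representation.* The map $f\mapsto\int\varphi\Delta_f\,\mathrm d\mu$ is a homogeneous polynomial of degree $n$ on $\mathscr N$. By Step 1 and homogeneity, it vanishes on a uniform neighbourhood of $1$. Restricting it to lines through $1$ shows that it vanishes on all of $\mathscr N$. By polarisation,
$$\int\varphi(x)\,\Delta\prod_if_i(\zeta_i)\,\mathrm dP_0^n\,\mathrm d\mu=0\qquad\text{for all }f_1,\dots,f_n\in\mathscr N.$$

Let $\mathsf P$ be the orthogonal projection of $L^2(\nu^2)$ onto the orthogonal complement of $t$, and let $\mathsf P_i$ apply it in the variable $y_i$. For bounded $h_i$ and $\varphi_i$, the function $f_i=(\mathsf Ph_i)(y)\varphi_i(x)$ belongs to $\mathscr N$. Hence $\mathsf P_1\cdots\mathsf P_n\Delta$ is orthogonal to all products of bounded functions of the separate variables, and so is zero.

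Since $I-\mathsf P_1\cdots\mathsf P_n=\sum_i(I-\mathsf P_i)\mathsf P_{i+1}\cdots\mathsf P_n$, it follows that
$$\Delta=\sum_{i=1}^nt(y_i)H_i\quad\text{almost everywhere, with }H_i\text{ free of }y_i.\tag{A.1}$$

*Step 3: countability.* By Fubini's theorem, we may fix the covariates outside a null set so that (A.1) holds for almost all outcomes. Draw $y_i^0,y_i^1$, for $i\le n$, independently from $\nu^2$. Almost surely,
$$\sum_{\sigma\in\{0,1\}^n}(-1)^{\sum_i\sigma_i}\,\Delta(y_1^{\sigma_1},\dots,y_n^{\sigma_n})\prod_it(y_i^{1-\sigma_i})=0.\tag{A.2}$$
Indeed, the $i$th term of (A.1) makes opposite contributions at two values of $\sigma$ that differ only in coordinate $i$.

The products in (A.2) are distinct monomials in the $2n$ independent non-atomic variables $t(y_i^j)$. A fixed nonzero polynomial in such variables vanishes with probability zero. The vector of coefficients in (A.2) has only countably many possible values, so it must be zero almost surely. Thus $\Delta=0$ almost everywhere. ∎

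### A.2 Proofs of Corollary 1 and Proposition 1

*Corollary 1.* Let $g_1,g_2$ be the two policies, and let $P_\pm$ have densities $1\pm\kappa t(y)(g_1-g_2)(x)$. Their welfare functions are negatives of each other and are not constant on $\mathscr G$. Their sample distributions have the same null sets. Hence no rule has zero expected regret under both.

For (i), choose one of $P_\pm$ at which $\bar R_n>0$. At that population, $\bar W_{n'}>\bar W_n$ for all large $n'$. By Theorem 1, the inequality $\bar W_{n'}\ge\bar W_n$ must then fail somewhere in $\mathscr P_\kappa$.

For (ii), put weight $\frac12+\frac12\xi_1(g_1-g_2)(X_1)$ on $g_1$ and the rest on $g_2$. This improves on the even lottery by $\frac12(W(g_1)-W(g_2))^2$ in expectation. A deterministic rule that dominated it would dominate the even lottery, strictly at $P_+$. The even lottery has assignment probabilities in $\{0,\frac12,1\}$, so this contradicts Theorem 1. ∎

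*Proposition 1.* The treatment probability is $F(c+\eta_n\sum_i\xi_i)$, where $F$ is the logistic function and $c$ is the prior log-odds. Suppose that $\bar W_{n+1}\ge\bar W_n$ everywhere. A population with zero average effect can be perturbed towards either sign, so the two expected treatment probabilities agree there.

Fix $y\in(0,1]$. Let $Y_1=y$ with probability $s$, let $Y_0=1$ with probability $sy$, and let each be zero otherwise. The average effect is zero. Differentiating the equality of treatment probabilities at $s=0$ shows that, with $e$ the propensity score,
$$(n+1)\big[F(c+\eta_{n+1}\psi y/e)-F(c)\big]-n\big[F(c+\eta_n\psi y/e)-F(c)\big]$$
is proportional to $y$ on $(0,1]$. This function is bounded and real-analytic on $\mathbb R$, so it must vanish identically. But it tends to $1-F(c)>0$ as $y\to\infty$. ∎

### A.3 Two lemmata on the update

**Lemma 1.** *The sign tests of Section 4 have the following properties.*

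*(a) $t\,u_N(t;a)$ is non-negative and non-decreasing in $N$.*

*(b) $|u_N(t;a)|\le\sqrt{aN}\,|t|\,e^{Nt^2/2}$.*

*(c) For $t\ge0$, $\ 1-u_N(t;a)\le2\exp\{-\frac12(\sqrt Nt-z_a)_+^2\}$, where $z_a=\sqrt{2\ln(1+1/a)}$.*

*(d) $M_N$ is odd. On $[0,1]$ it is increasing, concave and at most $\sqrt Nt$. For $0\le t\le1/(8\sqrt N)$, $\ M_{100N}(t)\ge2\sqrt Nt$.*

*Proof.* (a) By the Neyman–Pearson lemma, among tests of the same size, $T$ maximises the rejection probability at each $t>0$ and minimises it at each $t<0$. The competitors include tests that ignore some or all of the signs.

(b) At $t=0$, the variable $G^a\in[-a,1]$ has mean zero, so its variance is at most $a$. The likelihood ratio of $t$ to $0$ has variance $(1+t^2)^N-1\le Nt^2e^{Nt^2}$. Apply the Cauchy–Schwarz inequality.

(c) By Hoeffding's inequality, rejecting when the sum exceeds $z_a\sqrt N$ has size at most $a/(1+a)$. Its type II error is at most the stated exponential. The test $T$ is at least as powerful, and $1-G^a\le2(1-T)$.

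(d) Oddness follows from symmetry. Let $S_N$ be the sum of the signs. Differentiating in one sign at a time gives
$$M_N'(t)=N\Big[\Pr\nolimits_t(S_{N-1}=0)+\tfrac12\Pr\nolimits_t(|S_{N-1}|=1)\Big]=M_N'(0)(1-t^2)^{\lfloor(N-1)/2\rfloor}.$$
Moreover $M_N'(0)=\mathrm E_0|S_N|$, which lies in $[\sqrt{N/3},\sqrt N]$ by the second and fourth moments. This gives monotonicity, concavity and the upper bound.

If $0\le\sqrt Nt\le1/2$, then $M_N'(t)\ge\frac78\sqrt{N/3}\ge\sqrt N/2$. Apply this with $16N$ in place of $N$, integrate, and use (a). ∎

**Lemma 2.** *Let $\epsilon\in(0,1/2]$, $K=\ln(1/\epsilon)$ and $\theta\in[-1,1]$. The gain (4.1) satisfies:*

*(a) $\phi_N\ge0$, and $\phi_N$ is 1-Lipschitz in $\theta$;*

*(b) $\phi_N\ge(1-\epsilon)\theta-10\sqrt{K/N}$;*

*(c) $\phi_{100N}-\phi_N\ge\min\{\phi_{100N}/4,\ 1/(256\sqrt N)\}$.*

*Proof.* Write $u_N=u_N(\cdot\,;\epsilon^6)$. Note that $K\ge\ln2$ and $z_{\epsilon^6}\le\sqrt{14K}$. Part (a) follows from Lemma 1(a) and $|M_N|,|u_N|\le1$.

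(b) We may assume that $\theta>0$. Then
$$(1-\epsilon)\theta-\phi_N\le\frac12\int_0^1(1-M_N)+\int_0^1(1-u_N).$$
By Lemma 1(a) and (c), $\int_0^1(1-u_N(t;a))\,\mathrm dt\le(z_a+\sqrt{2\pi})/\sqrt N$. The right-hand side above is therefore at most $(4.4+\sqrt{14K})/\sqrt N\le10\sqrt{K/N}$.

(c) Both terms of (4.1) are non-decreasing in $N$. Put $\Sigma=\sqrt N\epsilon^2\theta^2/4$. By Lemma 1(d), the first term is at most $\Sigma$ at sample size $N$. Its increase from $N$ to $100N$ is at least
$$\frac12\int_0^{\min\{\epsilon|\theta|,\,1/(8\sqrt N)\}}\sqrt Nt\,\mathrm dt=\min\Big\{\Sigma,\frac1{256\sqrt N}\Big\}.\tag{A.3}$$

Let $t_1=\sqrt{2K/N}$, so that $\sqrt Nt_1>1$. For every $t\le t_1$,
$$|u_N(t)|\le\epsilon^2\sqrt N|t|.\tag{A.4}$$
This follows from Lemma 1(b) when $|t|\le t_1$, and from $|u_N(t)|\le\epsilon^6$ when $t<-t_1$.

Suppose that $\theta\le t_1$. By (A.4), the second term of (4.1) is at most $2\Sigma$, so $\phi_N\le3\Sigma$. By (A.3), the increase is at least $\min\{\phi_N/3,\,1/(256\sqrt N)\}$. An increase of at least $\phi_N/3$ is at least $\phi_{100N}/4$, which proves the claim.

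Suppose that $\theta>t_1$. On $[t_1/2,t_1]$, (A.4) gives $u_N\le e^{-2K}\sqrt{2K}\le0.3$. On the same interval, Lemma 1(c) gives $u_{100N}\ge1-2e^{-(5-\sqrt7)^2K}\ge0.9$. Since $1-3\epsilon/2\ge1/4$, the second term increases by at least $0.075\,t_1>1/(256\sqrt N)$. ∎

### A.4 Proof of Theorem 2

Let $S_k$ now denote the incumbent after step 2 of stage $k$, and let $S_k'$ be the challenger. Write $\Phi_k(S)$ for $\Phi_k$ at the true $\theta$ and the $\epsilon$ of a split $S$. The second block is independent of $S_k$, so
$$\bar W_n=W(\pi_0)+\mathrm E\,\Phi_k(S_k),\qquad n_k\le n<n_{k+1}.$$
In particular, stage 1 is at least as good as the prior.

Fix $k\ge2$ and write $N=N_k$. By construction, $\Phi_k-\Phi_{k-1}=(\phi_N-\phi_{N/100})/r$ and $\Phi_k\le\phi_N$. Lemma 2(c) gives
$$\Phi_k-\Phi_{k-1}\ge\frac1r\min\Big\{\frac{\Phi_k}4,\frac1{26\sqrt N}\Big\}.\tag{A.5}$$

Condition on everything that precedes the first block of stage $k$. Let $h=\Phi_k(S_{k-1})-\Phi_k(S_k')$, and let $\hat h$ be its estimate. By Lemma 2(a), $|\hat h-h|$ is at most the sum of the absolute errors of two sample means. Hence
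$$\mathrm E|\hat h-h|\le2/\sqrt N,\qquad\Pr(|\hat h-h|\ge x)\le4e^{-Nx^2/8}.$$

The incumbent is replaced when $\hat h\le-b/\sqrt N$. If $h>0$, the expected loss from replacement is at most
$$4h\,e^{-(b+\sqrt Nh)^2/8}\le4e^{-b^2/8}\min\Big\{h,\frac2{\sqrt N}\Big\}=\frac1r\min\Big\{\frac h{52},\frac1{26\sqrt N}\Big\}.$$
Since $h\le\Phi_k(S_{k-1})$, this loss is no larger than the increase (A.5) at $S_{k-1}$. If $h\le0$, replacement causes no loss. In both cases the conditional mean of $\Phi_k(S_k)$ is at least $\Phi_{k-1}(S_{k-1})$. The procedure is therefore monotone.

Whether or not the incumbent is replaced,
$$\Phi_k(S_k)\ge\Phi_k(S_k')-b/\sqrt N-|\hat h-h|.$$
A split satisfies $W(A)-W(\pi_0)=(1-\epsilon)\theta$. With $n'=n_{k-1}$, Lemma 2(b) thus gives
$$\bar W_n\ge\mathrm E\left[W(\hat A_{n'})-100\sqrt{\ln(1/\hat\epsilon_{n'})/N_k}\right]-\frac{b+2}{\sqrt{N_k}}.$$
This also holds at stage 1.

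For $n_k\le n<n_{k+1}$ we have $n<201q^{k+1}/(q-1)$. Hence $n'\ge n/q^2$ and $N_k\ge n(q-1)/(201q)$. As $\ln(1/\hat\epsilon_{n'})\ge\ln2$, the stated bound follows. For $n<n_1$, take $n'=n$ and enlarge $C_\gamma$, since welfare differences are at most one. ∎

### A.5 Proofs of Corollaries 2 and 3

*Corollary 2.* We compete with upper quantiles of the prior, as in Chaudhuri, Freund and Hsu (2009). For integers $j\ge1$, let $\mathscr M_j$ contain the lotteries with $\mathrm dA/\mathrm d\pi_0\le e^j$. Each $A\in\mathscr M_j$ defines a split with $\epsilon=e^{-j}$ and $B=(\pi_0-\epsilon A)/(1-\epsilon)$.

Let $C_0$ be the constant of Theorem 2 for $\gamma=1/2$, and let $\hat W$ be empirical welfare from $N$ observations. Choose $\hat j$ and $\hat A\in\mathscr M_{\hat j}$ to maximise $\hat W(A)-(C_0+2)\sqrt{j/N}$. For each $j$, a maximiser puts density $e^j$ on the empirically best policies and a constant density on ties. The penalty ensures that a best $j$ exists.

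Put
$$\Xi=\ln\int\exp\{N(\hat W(g)-W(g))^2/4\}\,\mathrm d\pi_0(g)\ge0.$$
Each deviation is sub-Gaussian with variance proxy $1/N$, so $\mathrm Ee^\Xi\le\sqrt2$ and $\mathrm E\sqrt\Xi\le1$. By Jensen's inequality, $|\hat W(A)-W(A)|\le2\sqrt{(j+\Xi)/N}$ for all $j$ and all $A\in\mathscr M_j$. Thus, for any fixed $A\in\mathscr M_j$,
$$\mathrm E\Big[W(\hat A)-C_0\sqrt{\hat j/N}\Big]\ge W(A)-(C_0+4)\sqrt{j/N}.$$
Theorem 2 now gives a monotone procedure with $\bar W_n\ge W(A)-C\sqrt{j/n}$ for all such $A$ and $j$.

Let $p(g)=\pi_0\{g':W(g')\ge W(g)\}$, which is positive for $\pi_0$-almost every $g$. Taking $A$ to be $\pi_0$ conditioned on this set gives
$$\bar W_n\ge W(g)-C\sqrt{(1+\ln(1/p(g)))/n}.$$
Since $\pi_0(p\le s)\le s$, we have $\int p^{-1/2}\,\mathrm d\pi_0\le2$. The Donsker–Varadhan inequality then gives $\int\ln(1/p)\,\mathrm d\Pi\le2\,\mathrm{KL}(\Pi\|\pi_0)+2\ln2$. Integrate the last display over $\Pi$ and apply Jensen's inequality. ∎

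*Corollary 3.* Apply Theorem 2 with $\hat A_n=\hat g_n$, $\hat B_n$ uniform on $g_2,\dots,g_J$, and $\hat\epsilon_n=1/J$. For the last claim, take $\gamma=1/2$ and let $\hat g_n$ be EWM. In our units it satisfies $\sup_P\mathrm E_PR(\hat g_n)\le C\sqrt{v/n}$ (Kitagawa and Tetenov, 2018, Theorem 2.1). ∎

### A.6 Proof of Theorem 3

Put $\rho=1/(2-\alpha)\in(1/2,1]$. We keep the stages of Section 4, with splits $(g,1-g,1/2)$, but change the update and the replacement test. Constants may depend on $\gamma$.

*The update.* Draw $U$ uniformly with probability $\lambda_N=N^{1/2-\rho}$, and otherwise set $U=1$. Compute $G^1$ from signs with means $UV_i$, and give $g$ weight $(1+G^1)/2$. With $\theta=W(g)-W(1-g)$, the gain is
$$\phi_N(\theta)=\frac{1-\lambda_N}2\,\theta M_N(\theta)+\frac{\lambda_N}2\int_0^\theta M_N(t)\,\mathrm dt.$$
It is non-negative, even, and increasing in $|\theta|$. It is 1-Lipschitz, because concavity gives $\theta M_N'(\theta)\le M_N(\theta)$ on $[0,1]$.

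Lowering $\lambda_N$ raises the gain, and $\lambda_{100N}\le\lambda_N$. If $|\theta|\le1/(8\sqrt N)$, Lemma 1(d) gives $\phi_{100N}\ge2\phi_N$. Otherwise, Lemma 1(a) and the calculation in (A.3) give an increase of at least $\lambda_N/(256\sqrt N)$. Writing $N=N_k$ from now on, we obtain
$$\Phi_k-\Phi_{k-1}\ge\frac1r\min\Big\{\frac{\Phi_k}4,\frac{N^{-\rho}}{26}\Big\}.\tag{A.6}$$
Hoeffding's inequality gives $1-M_N(t)\le2e^{-Nt^2/2}$ for $t\ge0$. Hence
$$|\theta|/2-\Phi_k(\theta)\le|\theta|e^{-N\theta^2/200}+CN^{-\rho}.\tag{A.7}$$

*The replacement test.* Let $g$ be the incumbent and $g'$ the challenger. With $\eta_j=2^{-j}N^{\rho-1}$, compute on the first block
$$E(f)=\sum_{j\ge1}2^{-j}\prod_{i=1}^N\big(1+\eta_j\xi_i(g'-f)(X_i)\big),\qquad f\in\{g,1-g\}.$$
Replace the incumbent if both values are at least $104r$.

Define $h$ as in Section A.4. If $h>0$, the Lipschitz property shows that the better of $g$ and $1-g$ has welfare at least $W(g')+h/2$. By Markov's inequality, the expected loss from replacement is at most
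$$\frac h{104r}\sum_{j\ge1}2^{-j}e^{-2^{-j}N^\rho h/2}\le\frac{\min\{h,4N^{-\rho}\}}{104r}.$$
Here we bounded each term using $xe^{-x}\le2\int_{x/2}^xe^{-s}\,\mathrm ds$. The increase (A.6) covers this loss, so the procedure is monotone as before.

*Missed replacements.* Suppose that $\delta=W(g')-W(f)>0$, and let $d\ge P(g'(X)\ne f(X))$. Take the largest $\eta_j\le\delta/(4d)$. For $|x|\le1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. Markov's inequality for the reciprocal of the $j$th product therefore gives
$$\Pr(E(f)<104r)\le104r\,2^je^{-N\eta_j\delta/2}.$$
Either $j=1$ or $\eta_j>\delta/(8d)$. Consequently,
$$\delta\Pr(E(f)<104r)\le CN^{-\rho}+CN^{\rho-1}d\,e^{-N\delta^2/(16d)}.\tag{A.8}$$

Let $R^\circ(g)=\min\{R(g),R(1-g)\}$, and let $g_k$ be the policy retained at stage $k$. If $R^\circ(g)>R(g')$, a union bound shows that $\mathrm ER^\circ(g_k)-R(g')$ is at most the sum over $f$ of the left-hand side of (A.8). The expected regret of the updated lottery is $R^\circ(g_k)$ plus the left-hand side of (A.7).

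For (i), take $d=1$. Treating $\delta\le\sqrt{8\ln(N)/N}$ and larger $\delta$ separately bounds the left-hand side of (A.8) by $C\sqrt{\ln(N)/N}$. The right-hand side of (A.7) is at most $C/\sqrt N$. This proves (i).

For (ii), let constants also depend on $\alpha$ and $c_0$. If $R^\circ(g)\le(1+\gamma)R(g')$, then $R^\circ(g_k)\le(1+\gamma)R(g')$. Otherwise both choices of $f$ satisfy $R(g')\le R(f)\le(1+1/\gamma)\delta$, so (3.1) allows $d=C\delta^\alpha$. Substituting $\delta=xN^{-\rho}$ and using $\rho(2-\alpha)=1$ bounds (A.8) by $CN^{-\rho}$. In both cases,
$$\mathrm ER^\circ(g_k)\le(1+\gamma)R(g')+CN^{-\rho}.$$

Finally, $g_k$ and $1-g_k$ disagree everywhere. With $\theta$ the welfare difference between them, (3.1) gives $1\le2c_0(R^\circ(g_k)+|\theta|)^\alpha$. Thus either $|\theta|\le\gamma R^\circ(g_k)$, or $|\theta|$ exceeds a positive constant. In both cases (A.7) is at most $\gamma R^\circ(g_k)+CN^{-\rho}$. This proves (ii). Stage 1 and $n<n_1$ are handled as in Section A.4. ∎

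### A.7 Proof of Theorem 4

*Part (i).* Write $Q_n=Q^{\Pi_n}$. Consider a population in which both potential outcomes are fair Bernoulli variables at every $x$. If $X$ has full support, perturb the treatment effect at one point in both directions. The inequality $\bar W_n\ge W(\pi_0)$ then gives
$$\mathrm EQ_n=Q_0.\tag{A.9}$$
By continuity, (A.9) holds for every distribution of $X$.

Fix $K\in[2,n]$ with $\omega(K)>0$. By separation, there are $g\in\mathscr G$ and a vector $\tau$ with $\sum_x|\tau(x)|=1$ such that $\langle\tau,g-Q\rangle\ge\omega(K)$ for all $Q\in\mathscr C_K$.

Under $P_s$, let $X$ have probabilities $|\tau(x)|$. Let $Y_1$ and $Y_0$ be Bernoulli with means $(1+s\,\mathrm{sgn}\,\tau(X))/2$ and $(1-s\,\mathrm{sgn}\,\tau(X))/2$. Welfare is then $\psi s\langle\tau,\cdot\rangle$.

Take $s=\sqrt{K/(4n)}$, and let $\mathcal L$ be the likelihood ratio of the sample relative to $s=0$. Then $\mathrm E_s\mathcal L=(1+s^2)^n\le e^{K/4}$. The event $F=\{\mathcal L\le e^K/2\}$ therefore has $P_s$-probability at least $1-2e^{-3K/4}\ge1/2$.

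The conditional distribution of the sample given $F$ has density at most $e^K$ with respect to its distribution at $s=0$. By (A.9), $\mathrm E_s[Q_n\mid F]\in\mathscr C_K$. Regret is non-negative outside $F$, so
$$\bar R_n(P_s)\ge\tfrac12\psi s\,\omega(K)=\tfrac\psi4\,\omega(K)\sqrt{K/n}.$$

The other bound is standard. Let $X$ be uniform on $v'=\min(v,n)$ shattered points. Use the same Bernoulli outcomes, with independent fair random signs for the effects and $s=\frac12\sqrt{v'/n}$. With $N$ observations at a point, any guess of its sign is wrong with probability at least $(1-M_N(s))/2\ge(1-\sqrt Ns)/2$, where $M_0=0$. Since $\mathrm EN=n/v'$, average regret is at least $\psi s/4$.

*Part (ii).* We first record an operation. Let $A$ and $B$ have relative weights $\epsilon\le1/2$ and $1-\epsilon$, and suppose that $\|Q^A-Q^B\|_\infty\le\sigma$. To *merge* them, apply the update of Section 4 to $V_i/\sigma$ on $N$ fresh observations and give the result their combined weight. If $\sigma=0$, no update is needed.

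The gain over their mixture is $\sigma\phi_N(\theta/\sigma;\epsilon)$. By Lemma 2, merging never lowers expected welfare. The merged lottery also has expected welfare at least
$$W(A)-10\sigma\sqrt{\ln(1/\epsilon)/N}.\tag{A.10}$$

Stage $k\ge1$ uses three fresh blocks of size $4^k$. Its output is used for $4^{k+1}\le n<4^{k+2}$, and we use $\pi_0$ for $n<16$. We merge along a chain of approximations, in the spirit of Audibert and Bousquet (2007).

Compute the EWM policy $\hat g$ on the first block. Put $K_j=4^j$. For $j=1,\dots,k$, choose $Q^{(j)}\in\mathscr C_{K_j}$ within $\omega(K_j)$ of $\hat g$. Take the corresponding decompositions of $Q_0$ with weights $2^{-j}$, and $Q_0$ itself with the remaining weight. This gives some $Q^{(0)}\in\mathscr C$ such that
$$Q_0=\sum_{j=0}^k\beta_jQ^{(j)},\qquad\beta_j=2^{-j}e^{-K_j}\quad(j\ge1).$$

Start with $Q^{(k)}$. For $j=k-1,\dots,0$, merge the current lottery, in the role of $A$, with $Q^{(j)}$. Each merge uses $\lfloor4^k/k\rfloor$ new observations from the second block. At step $j$ we have $\beta_{j+1}\le\epsilon\le1/2$, so $\ln(1/\epsilon)\le8K_j$. We may take $\sigma=2\omega(K_j)$ for $j\ge1$ and $\sigma=1$ for $j=0$.

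The result $H_k$ satisfies $\mathrm EW(H_k)\ge W(\pi_0)$. Also $\omega(K_j)\le\Lambda_n\sqrt{n/K_j}$ for $1\le j\le k$. The starting lottery is therefore within $4\Lambda_n$ of $\hat g$. By (A.10), each step $j\ge1$ loses at most $C\sqrt k\,\Lambda_n$, and step $0$ loses at most $C\sqrt{k/n}$. With the EWM bound from Section A.5, the expected regret of $H_k$ is at most
$$C\big(k^{3/2}\Lambda_n+\sqrt{(v+k)/n}\big).$$

To link the stages, put $b_k=2^{-k-1}$ and $A_0=\pi_0$. On the third block, merge $H_k$, with weight $b_k$, and $A_{k-1}$, with weight $1-2b_k$, taking $\sigma=1$. Call the result $A_k$, and return $(1-b_k)A_k+b_k\pi_0$.

The expected welfare of this output is at least
$$(1-2b_k)\,\mathrm EW(A_{k-1})+2b_kW(\pi_0),$$
which is the expected welfare of the previous output. The procedure is therefore monotone. By (A.10), its regret exceeds that of $H_k$ by at most $C\sqrt{k/n}+b_k$. Since $k\le\ln n$ and $b_k\le2/\sqrt n$, the bound follows. For $n<16$ it holds by enlarging $C$. ∎
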